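# Identifying Hidden Nonlinear Networks from a Few Ports

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamical network is excited at a few nodes and measured at a few nodes. Its size, its graph and its node equations are unknown. For linear networks, the response does not determine the network unless almost every node is accessible. We show that the nonlinear answer is very different. We adapt the idea behind diverse dictionary learning: a Jacobian that varies enough reveals its supports, and supports can be combined by set algebra. Among sufficiently nonlinear analytic networks, we determine exactly which blocks of hidden states are identified. The whole network is identified, up to relabeling and a change of coordinate at each node, if and only if no node *shadows* another. This graph condition can be checked in polynomial time. Four inputs and one sensor suffice for a square grid of any size, and the sharp threshold for a uniformly random digraph on $n$ nodes is $\log_2 n$ inputs. Finally, exciting and measuring a single node identifies almost every sparse out-regular network among all networks that are no larger and no denser.

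## 1 Introduction

A network of interacting units follows an equation $\dot x=f(x)$ whose Jacobian support records who influences whom. Network reconstruction asks for this graph and for $f$. In gene regulation or neuroscience, most units can be neither stimulated nor recorded. Input–output data then fix the state only up to a change of coordinates (Sussmann, 1977), and such a change can destroy the graph.

For linear networks this obstruction is decisive (Gonçalves and Warnick, 2008; Paré et al., 2013). Even with a known graph, recovering unrestricted transfer functions requires every node to be excited or measured (Bazanella et al., 2019). Fewer nodes suffice if the graph is known and the couplings are symmetric with known signs (van Waarde et al., 2018).

Nonlinearity is known to help. Albertini and Sontag (1993) identify recurrent networks that have a known activation and an input to every unit. Vizuete and Hendrickx (2023, 2024) identify additive edge functions on a known graph in discrete time, and allow partial excitation and measurement when the graph is acyclic. Angulo et al. (2017) treat unknown graphs with every state measured. Haehne et al. (2019) infer the number of hidden units.

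To our knowledge, no criterion is available when the graph may have cycles and the graph, its size and the equations are all unknown. This leaves two questions.

- *Which hidden networks are determined by their input–output behavior?*
- *How many nodes must be accessed?*

We approach them through an idea of Zheng et al. (2026), who study a static model $X=g(Z)$. Their argument has three parts. Varying Jacobians span their supports, a sparsity count turns inclusions of supports into equalities, and set operations isolate single variables.

A dynamical system lets this argument be *iterated*. Once a set of nodes has been located, Lie brackets locate its out-neighborhood, which can then be intersected with the sets already found. The resulting family is exactly what is identified (Theorem 1). This gives a necessary and sufficient criterion for the whole network (Theorem 2). Theorems 3 and 4 answer the second question for typical sparse and dense graphs.

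## 2 Background and Problem Setup

A **network** $\Sigma$ has a finite node set $V$, excited nodes $B\subseteq V$ and measured nodes $C\subseteq V$. It evolves by

$$\dot x=f(x)+\sum_{b\in B}u_b e_b,\qquad y=(x_c)_{c\in C},\qquad x(0)=0 .$$

Here $x\in\mathbb R^V$, and $f$ is real analytic near $0$. The initial condition only fixes the origin, which need not be an equilibrium. Nodes of $B\cup C$ are **ports**, and all others are hidden. We write $n=|V|$. All maps are considered near $0$.

**Structure.** The graph $G$ has an edge $a\to j$, for $a\ne j$, when $\partial_a f_j\not\equiv0$. For $A\subseteq V$, let $N(A)$ consist of $A$ and the children of its nodes. Let $\mathrm{Pa}[v]$ consist of $v$ and its parents. We write

$$D_A=\operatorname{span}\{\partial_a:a\in A\}$$

for the field of directions that move only the states in $A$.

**Connection to linear networks.** Take distinct nodes $v\notin B$ and $w\notin C$. Replacing $x_w$ by $x_w+x_v$ turns a linear network into another linear network with the same behavior. Identifying individual states among linear networks therefore needs at least $n-1$ ports.

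**Connection to representation learning.** Spanning conditions on Jacobians go back to Lachapelle et al. (2022) and Zheng et al. (2022). The temporal results of the former use conditionally independent noise at every latent node and an injective observation of the whole state. Neither is available here.

## 3 Theory

We first define the goal (Section 3.1) and describe it graphically (Section 3.2). We then identify sets (Section 3.3) and nodes (Section 3.4), and finally add sparsity (Section 3.5). Proofs are in Appendix A.

### 3.1 Characterization of identifiability

A *rival* $\tilde\Sigma$ is a network with the same ports. Its other nodes, graph and equations are arbitrary.

**Definition 1 (Equivalence).** Two networks are *equivalent* if every finite sequence of constant inputs, applied for sufficiently short times, produces the same output in both.

A **conjugacy** is an analytic local diffeomorphism $\phi$ such that

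$$\phi(0)=0,\qquad \phi_*f=\tilde f,\qquad \phi_*\partial_b=\partial_b\ \ (b\in B),\qquad \phi_c(x)=x_c\ \ (c\in C).$$

Here $\phi_*$ is the pushforward of vector fields. Conjugate networks are equivalent.

**Definition 2 (Matched sets).** A set $A$ is *matched* to $\tilde A$ if $\phi_*D_A=D_{\tilde A}$. The conjugacy is *nodewise* if every singleton is matched.

If $A$ is matched, the rival's states outside $\tilde A$ are an invertible function of the true states outside $A$. Unions and intersections of matched sets are matched. A nodewise conjugacy relabels the nodes and reparametrizes each state separately, so it gives an isomorphism of the graphs.

**Definition 3 (Identifiability).** $\Sigma$ is *identified* in a class of rivals if every equivalent rival in that class is related to $\Sigma$ by a nodewise conjugacy.

**Definition 4 (Port lattice).** The *port lattice* $\mathcal L$ is the smallest family of subsets of $V$ that

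- contains $\emptyset$, $V$, each $\{b\}$ with $b\in B$, and each $V\setminus\{c\}$ with $c\in C$;
- is closed under $\cup$, $\cap$ and $N$.

We write $A_v$ for the smallest member of $\mathcal L$ containing $v$.

### 3.2 Implications of the set algebra

The lattice may be exponentially large, but it has a short description. Let $\preceq$ be the largest relation on $V$ such that, whenever $w\preceq v$:

1. if $v\in B$ or $w\in C$, then $w=v$;
2. every $v'\in\mathrm{Pa}[v]$ has some $w'\in\mathrm{Pa}[w]$ with $w'\preceq v'$.

We then say that $w$ **shadows** $v$. Informally, anything that reaches $v$ reaches $w$ at least as soon. The relation is computed in polynomial time by starting with all pairs and repeatedly deleting violations.

**Proposition 1.** $w\preceq v$ if and only if $w\in A_v$.

Shadowing is a simulation preorder (Milner, 1971), and Proposition 1 is a version of its standard logical characterization (Hennessy and Milner, 1985).

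**Example 1.** Excite nodes $1,2,3$, whose children are $\{4,5\}$, $\{5,6\}$ and $\{4,6\}$. Let $4,5,6$ all feed the measured node $7$. Then $N(1)\cap N(2)=\{5\}$, and $\{4\}$ and $\{6\}$ arise in the same way. A second round gives $N(4)\cap N(5)=\{7\}$. So $\mathcal L$ contains every set.

**Example 2.** For the chain $1\to2\to3$ with $B=\{1\}$ and $C=\{3\}$, we have $\mathcal L=\{\emptyset,\{1\},\{1,2\},V\}$. Node $1$ shadows node $2$.

### 3.3 Set identifiability

**Assumption 1 (Sufficient nonlinearity).** For each node $a$, the functions $t\mapsto f_j(te_a)$, $j\in N(a)$, are linearly independent modulo constants. Equivalently, the vectors $\partial_a^kf(0)$, $k\ge1$, span $\mathbb R^{N(a)}$.

**Interpretation.** A node must act on itself and on its children through linearly independent response curves. This is the spanning condition of Zheng et al. (2026), applied to columns of the Jacobian. It excludes linear couplings together with linear self-dynamics. It also excludes a node that sends multiples of one signal to several children.

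Let $\mathcal H$ consist of the functions $x_c$, $c\in C$, and their iterated Lie derivatives along $f$ and the $\partial_b$, $b\in B$.

**Assumption 2 (No redundant states).** Every node is reachable from $B$, and the differentials $dh(0)$, $h\in\mathcal H$, have rank $n$.

The second part is the observability rank condition of Hermann and Krener (1977). A network satisfying both assumptions is **admissible**.

**Proposition 2 (Admissibility is generic).** Suppose every node of $G$ is reachable from $B$ and has a path to $C$. Fix $m\ge\max_a|N(a)|$, and let $f^0$ be any analytic field whose graph is contained in $G$. Add to each $f^0_j$ a polynomial of degree at most $m$ in the variables $x_{\mathrm{Pa}[j]}$. For almost every choice of coefficients, the result is admissible and has graph $G$.

In particular, any single sensor generically gives observability in a strongly connected graph. Related genericity results appear in Lin (1974) and Angulo et al. (2020).

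**Lemma 1.** Let $\Sigma$ be admissible and $\tilde\Sigma$ equivalent to it. Suppose $\tilde\Sigma$ is admissible or has at most $n$ nodes. Then there is a unique conjugacy from $\Sigma$ to $\tilde\Sigma$.

This is the classical uniqueness of minimal realizations. We include a proof of the form we need.

**Theorem 1 (Set identifiability).** Let $\Sigma$ be admissible.

(a) For every equivalent admissible rival there is a bijection $\pi:V\to\tilde V$ such that each $A\in\mathcal L$ is matched to $\pi(A)$, and $\tilde N(\pi(A))=\pi(N(A))$.

(b) There is an equivalent admissible rival for which no set outside $\mathcal L$ is matched. Its graph is given by $\tilde N(a)=N(A_a)$.

### 3.4 From sets to nodes

**Definition 5 (Diversity).** A graph with ports is *diverse* if no node shadows a different node.

**Theorem 2 (Exact criterion).** An admissible network is identified among admissible networks if and only if its graph is diverse. In that case it is also identified among all networks on $V$ whose graph is contained in $G$, admissible or not.

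The criterion involves only the graph and the ports. Both directions hold at every admissible $f$, and the number of nodes need not be known.

### 3.5 Sparsity and a single port

The rival in Theorem 1(b) contains every true edge and may contain many more. Restricting the density of rivals can therefore identify networks that are not diverse. It can also replace every nonlinearity assumption on the rival.

**Theorem 3 (One port).** Let $9\ln n\le d\le n^{1/7}$. Let each of $n$ nodes independently choose a uniformly random set of $d$ other nodes as its children, and let $B=C=\{b\}$. With probability tending to one, the graph is strongly connected and has the following property:

> Every admissible network with this graph is identified among all networks with at most $n$ nodes and at most $d$ children per node.

By Proposition 2, this covers generic dynamics. One scalar input and one scalar output then determine all $nd$ edges and, up to nodewise coordinates, all $n$ equations.

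## 4 How Many Ports Give Diversity

Theorem 2 reduces the placement of ports to a graph problem. We solve two cases, with no sparsity restriction on rivals.

**Theorem 4 (Port counts).**

(a) The grid $\{0,\dots,m\}^r$, with edges in both directions, is diverse when $2r$ suitable corners are excited. The sensor may be anywhere.

(b) Take a uniformly random digraph on $n$ nodes, with $k=k(n)\ge1$ prescribed excited nodes and one prescribed sensor. The probability that it is diverse is $\exp(-n/2^k)+o(1)$.

Almost all digraphs are strongly connected. Hence almost all of them are identifiable from $k$ inputs and one sensor exactly when $k-\log_2n\to\infty$.

## 5 Conclusion

For sufficiently nonlinear networks, the port lattice is exactly the family of identified sets, and diversity is the exact condition for recovering the whole network. Under a degree bound, one port is typically enough.

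These results concern scalar analytic nodes and noiseless experiments repeated from one initial state. They give no sample complexity. An exact criterion among degree-bounded rivals, valid for every graph, remains open.

## Appendix A: Proofs

We repeatedly use one consequence of Assumption 1. The fields $\partial_a^kf=\operatorname{ad}_{\partial_a}^kf$, $k\ge1$, lie in $D_{N(a)}$, and finitely many of them form a basis of it at every point near $0$.

### A.1 Proof of Proposition 1

Call $A$ closed if $v\in A$ and $w\preceq v$ imply $w\in A$. The generators of $\mathcal L$ are closed by condition 1. Unions and intersections preserve closedness.

So does $N$. Suppose $A$ is closed, $v\in N(A)$ and $w\preceq v$. Choose $v'\in A\cap\mathrm{Pa}[v]$. Condition 2 gives $w'\in A\cap\mathrm{Pa}[w]$, so $w\in N(A)$. Hence $A_v$ is closed, and $w\preceq v$ implies $w\in A_v$.

Conversely, the relation "$w\in A_v$" satisfies condition 1 because of the generators. Suppose $w\in A_v$ and $v'\in\mathrm{Pa}[v]$. The set $N(A_{v'})\in\mathcal L$ contains $v$, so it contains $w$. Thus some $w'\in\mathrm{Pa}[w]$ lies in $A_{v'}$, which is condition 2. Maximality of $\preceq$ finishes the proof. ∎

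### A.2 Proof of Proposition 2

The minors in both rank conditions are polynomials in the added coefficients. It suffices to satisfy each condition separately at one choice of coefficients.

For Assumption 1 at $a$, the coefficients of $x_a^k$ in $f_j$ are free for $j\in N(a)$ and $1\le k\le|N(a)|$. They can be chosen to form an invertible matrix. This also makes every edge out of $a$ present.

For observability, give each $a\notin C$ a child $s(a)$ that is closer to $C$. Choose distinct reals $\mu_a$, and define

$$Me_a=\mu_ae_a+e_{s(a)}\quad(a\notin C),\qquad Me_c=\mu_ce_c\quad(c\in C).$$

The eigenvector for $\mu_a$ is nonzero at every node of the path $a,s(a),\dots$, which ends in $C$. So no eigenvector vanishes on $C$. The common kernel of the rows $e_c^\top M^k$ is $M$-invariant, and must therefore be zero.

Choose the coefficients so that $f(0)=0$ and $Df(0)=M$. Then $d(L_f^kx_c)(0)=e_c^\top M^k$, and these have rank $n$. ∎

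### A.3 Proof of Lemma 1

Let $\mathfrak g$ consist of the combinations, with analytic coefficients, of $f$, the $\partial_b$ and their iterated brackets. It is closed under brackets. If $\partial_a\in\mathfrak g$, then every $\partial_a^kf$ lies in $\mathfrak g$, so $\partial_j\in\mathfrak g$ for all $j\in N(a)$. By reachability, $\mathfrak g$ contains every $\partial_j$. Hence some bracket words $v_1,\dots,v_n$ in $f$ and the $\partial_b$ are independent at $0$.

For $h\in\mathcal H$, let $\tilde h$ be the rival's function defined by the same word. Define $\tilde v_i$ likewise. Differentiate the outputs with respect to the durations of the constant inputs. Since $f$ and the $\partial_b$ are linear combinations of the constant-input fields, equivalence gives $h(0)=\tilde h(0)$ for all $h\in\mathcal H$.

Using flows, put

$$\Phi(t)=e^{t_1v_1}\circ\cdots\circ e^{t_nv_n}(0),$$

and define $\tilde\Phi$ from the $\tilde v_i$. The Taylor coefficients of $h\circ\Phi$ and $\tilde h\circ\tilde\Phi$ are the same linear combinations of values of words at $0$. The two functions therefore agree. So $\phi=\tilde\Phi\circ\Phi^{-1}$ satisfies

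$$\tilde h\circ\phi=h\qquad(h\in\mathcal H).\tag{1}$$

By observability, $\phi$ is an immersion, so $|\tilde V|\ge n$. The reverse inequality is either assumed or follows by symmetry. Thus $\phi$ is a local diffeomorphism, and the $d\tilde h$ have rank $n$ near $0$.

Let $v$ be $f$ or some $\partial_b$. Applying (1) to $h$ and to $L_vh$ gives $d\tilde h(\phi_*v-\tilde v)=0$ for all $h$. Hence $\phi_*v=\tilde v$, and $\phi$ is a conjugacy. Every conjugacy satisfies (1), which determines it. ∎

### A.4 Proof of Theorem 1

**Lemma 2 (Propagation).** Let $\Sigma$ be admissible and $\phi$ a conjugacy to any rival. If $\phi_*D_A\subseteq D_{\tilde A}$, then $\phi_*D_{N(A)}\subseteq D_{\tilde N(\tilde A)}$.

*Proof.* For $a\in A$, write $v=\phi_*\partial_a=\sum_{i\in\tilde A}v_i\partial_i$. Then

$$[v,\tilde f]=\sum_{i\in\tilde A}v_i\,\partial_i\tilde f-\sum_{i\in\tilde A}(L_{\tilde f}v_i)\,\partial_i$$

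lies in $D_{\tilde N(\tilde A)}$. This distribution contains $v$ and is closed under brackets. It therefore contains $\operatorname{ad}_v^k\tilde f=\phi_*(\partial_a^kf)$ for all $k\ge1$. These fields span $\phi_*D_{N(a)}$. ∎

Every member of $\mathcal L$ is the value $\tau(G)$ of an expression $\tau$ in the generators and the operations $\cup,\cap,N$. The same expression can be evaluated in the rival's graph. A conjugacy matches the generators, so Lemma 2 and induction give

$$\phi_*D_{\tau(G)}\subseteq D_{\tau(\tilde G)}\qquad\text{for every }\tau.\tag{2}$$

**Part (a).** If the rival is admissible, (2) also applies to $\phi^{-1}$, so it is an equality. A nonzero term of $\det D\phi(0)$ gives a bijection $\pi$ with $\partial_a\phi_{\pi(a)}(0)\ne0$ for all $a$. By (2), $\pi(\tau(G))\subseteq\tau(\tilde G)$. The two sets have the same size, so they coincide. Applying this to $\tau$ and to $N(\tau)$ proves (a).

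**Part (b).** Put $U_j=\{a\ne j:j\in A_a\}$. Consider the maps

$$\psi_j(z)=z_j+q_j(z_{U_j}),$$

where the $q_j$ are polynomials without constant term and $\det D\psi(0)\ne0$. Define $\tilde f=(D\psi)^{-1}(f\circ\psi)$.

*Step 1: the rival is equivalent.* No excited node lies in any $U_j$, because $A_b=\{b\}$. Also $U_c=\emptyset$ for $c\in C$, because $V\setminus\{c\}\in\mathcal L$. Hence $\phi=\psi^{-1}$ is a conjugacy. The rival is therefore equivalent and satisfies the observability condition.

*Step 2: a bound on its graph.* The vector $\partial_a\psi$ is supported in $A_a$. So $\psi$ preserves $D_A$ for every $A\in\mathcal L$. The bracket of $f$ with a section of $D_{A_a}$ lies in $D_{N(A_a)}$, and both $A_a$ and $N(A_a)$ belong to $\mathcal L$. It follows that $\partial_a\tilde f=[\partial_a,\tilde f]$ lies in $D_{N(A_a)}$. That is, $\tilde N(a)\subseteq N(A_a)$.

*Step 3: nonlinearity at one node.* Fix $a$, and write $A=A_a$ and $R=A\setminus\{a\}$. We find a $\psi$ for which the functions $\tilde f_j(te_a)$, $j\in N(A)$, are independent modulo constants.

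Take $\psi(z)=z+q(z_a)$, where $q$ is a polynomial curve in $\mathbb R^R$ with $q(0)=0$. Then $\tilde f_j(te_a)=F_j(t,q(t),q'(t))$, where for $p,s\in\mathbb R^R$

$$F_j(t,p,s)=\begin{cases}f_j(te_a+p)-s_jf_a(te_a+p),&j\in R,\\ f_j(te_a+p),&j\in N(A)\setminus R.\end{cases}$$

The restrictions of the $f_j$, $j\in N(A)$, to $\mathbb R^A$ are independent modulo constants. Indeed, restricting a relation to the axis of $a'\in A$ kills its coefficients on $N(a')$, by Assumption 1. In particular, $f_a\not\equiv0$ on $\mathbb R^A$.

It follows that $1$ and the $F_j$ are linearly independent. Differentiating a relation in $s_j$ kills the coefficient of $F_j$ for $j\in R$, and the previous paragraph kills the rest.

Fix a box around $0$ on which $f$ is analytic. There are $|N(A)|+1$ points $(t_l,p_l,s_l)$ over this box at which the evaluation matrix of $1$ and the $F_j$ is invertible. After a small perturbation, the $t_l$ are distinct and nonzero.

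Choose a $C^1$ curve $q$ whose graph stays in the box, with $q(0)=0$, $q(t_l)=p_l$ and $q'(t_l)=s_l$. Approximate it in $C^1$ by a polynomial curve vanishing at $0$. The evaluation matrix stays invertible. The functions $1$ and $F_j(t,q(t),q'(t))$ are then analytic and independent on an interval containing $0$. So their germs at $0$ are independent.

*Step 4: all nodes at once.* Bound the degrees of the $q_j$ by a number large enough to include the choices of Step 3 for every $a$. The Taylor coefficients of $\tilde f$ are rational functions of the coefficients of the $q_j$. By Step 3, for each $a$ some minor expressing the required independence is a nonzero rational function.

Choose coefficients at which all these minors, $\det D\psi(0)$, and all linear coefficients of the $q_j$ are nonzero. Then $\tilde N(a)=N(A_a)$, and Assumption 1 holds. The rival's graph contains $G$, so the rival is admissible.

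Finally, column $a$ of $D\psi(0)$ has support exactly $A_a$. If $A$ is matched to $\tilde A$, then $A_a\subseteq A$ for all $a\in\tilde A$. Hence $\tilde A\subseteq A$, and equal sizes give $\tilde A=A$. So $A=\bigcup_{a\in A}A_a\in\mathcal L$. ∎

### A.5 Proof of Theorem 2

By Proposition 1, diversity means that every singleton lies in $\mathcal L$. In that case Theorem 1(a) gives a nodewise conjugacy. Otherwise, Theorem 1(b) gives an equivalent admissible rival whose unique conjugacy is not nodewise.

For the last claim, Lemma 1 supplies a conjugacy. Choose $\tau$ with $\tau(G)=\{v\}$. Since $\tilde G\subseteq G$, we have $\tau(\tilde G)\subseteq\{v\}$. So (2) shows that $\{v\}$ is matched. ∎

### A.6 Proof of Theorem 3

Suppose $\Sigma$ is admissible and each of its nodes has exactly $d\ge2$ children. Let $\phi$ be a conjugacy to a rival with at most $d$ children per node. Call $P\subseteq V$ **clean** if

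$$|N(P)|=1+d|P|\qquad\text{and}\qquad|N(N(P))|=1+d|N(P)|.$$

**Lemma 3 (Splitting).** Let $P$ be clean and matched to $\tilde P$, with $|\tilde N(\tilde P)|\le1+d|P|$. Then for each $a\in N(P)\setminus P$, the set $P\cup\{a\}$ is matched to $\tilde P\cup\{\tilde a\}$ for some $\tilde a\in\tilde N(\tilde P)$.

*Proof.* By Lemma 2 and a dimension count, $A=N(P)$ is matched to $\tilde A=\tilde N(\tilde P)$. Put $Q=A\setminus P$ and $\tilde Q=\tilde A\setminus\tilde P$.

Cleanness gives $|N(A)|=|A|+d|Q|$. Nodes of $P$ have no children outside $A$. So the nodes of $Q$ have disjoint sets of $d$ children, all outside $A$. Lemma 2 gives $|\tilde N(\tilde A)|\ge|N(A)|$, so the degree bound forces the same structure on $\tilde Q$.

Work in a small box, and fix the coordinates outside $A$. Call the resulting slice a leaf. On a leaf, each $f_i$ with $i\notin A$ is constant or depends on a single $x_a$ with $a\in Q$. By Assumption 1, these functions span a space of dimension $d|Q|$ modulo constants.

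Since $A$ is matched, for $j\notin\tilde A$ we have

$$\tilde f_j\circ\phi=\sum_{i\notin A}(\partial_i\phi_j)\,f_i .$$

The coefficient matrix is invertible and constant on the leaf. Only the $d|Q|$ functions with $j\in\tilde N(\tilde A)\setminus\tilde A$ can be nonconstant there. They are therefore independent modulo constants.

Fix $\tilde a\in\tilde Q$, and let $g,h$ be these functions for two of its children. Both are additive on the leaf:

$$g=\sum_{e\in Q}g_e(x_e),\qquad h=\sum_{e\in Q}h_e(x_e).$$

Both are also functions of $\phi_{\tilde a}$ alone. Their gradients are parallel, so

$$g_a'(x_a)\,h_e'(x_e)=g_e'(x_e)\,h_a'(x_a)\qquad(e\ne a).\tag{3}$$

Suppose $g_a'\not\equiv0$ and $g_{a'}'\not\equiv0$ for distinct $a,a'$. Fixing $x_a$ with $g_a'(x_a)\ne0$ gives one constant $\kappa$ with $h_e'=\kappa g_e'$ for all $e\ne a$. Taking $e=a'$ in (3) then gives $h_a'=\kappa g_a'$. So $h-\kappa g$ is constant, which contradicts independence.

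Thus $g$ is a nonconstant function of one variable $x_a$. Write $g=F(\phi_{\tilde a})$. Since $F'(\phi_{\tilde a})\not\equiv0$, analyticity gives $\partial_e\phi_{\tilde a}=0$ on the leaf for every $e\in A\setminus\{a\}$.

The block of $D\phi$ with rows $\tilde A$ and columns $A$ is invertible. We have shown that, at every point, its row $\tilde a$ has exactly one nonzero entry, in a column from $Q$. By continuity this column is constant near $0$. Invertibility makes $\tilde a\mapsto a$ a bijection from $\tilde Q$ to $Q$. Hence $\phi_*\partial_a$ lies in $D_{\tilde P\cup\{\tilde a\}}$, and a dimension count finishes the proof. ∎

The size hypothesis of Lemma 3 holds for $P=\{b\}$. It passes to $P\cup\{a\}$ because $\tilde a\in\tilde N(\tilde P)$. So the node set of a path from $b$ is matched whenever all its proper initial segments are clean.

Call $v\ne b$ **certified** if two such paths lead from $b$ to $v$ and share only their ends. Their intersection with the matched set $V\setminus\{b\}$ is $\{v\}$. Thus every certified node has a matched singleton.

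**Lemma 4.** With probability $1-o(1)$, the random graph of Theorem 3 is strongly connected and satisfies:

1. all but at most $n/100$ nodes are certified;
2. every node has at least $d/2$ parents;
3. any three parents $p_1,p_2,p_3$ of a node $v$ satisfy $\bigcap_iN(p_i)=\{v\}$;
4. every nonempty set of $z\le n/100$ nodes spans fewer than $zd/3$ edges.

*Proof.* We draw each node's children one at a time. Any $t$ prescribed edges are all present with probability at most $(d/(n-1))^t$.

*Property 1.* By Markov's inequality, it suffices to show that a fixed $v\ne b$ is certified with probability $1-o(1)$. Split $V\setminus\{b,v\}$ into two halves, and put $\delta=\lfloor d/4\rfloor$ and $M=\lfloor n/\sqrt d\rfloor$.

In one half, grow disjoint layers of sizes $s_t=\min(\delta^t,M)$, starting from $\{b\}$. Each layer is chosen among the children of the previous one, and we stop at size $M$. At most $3M$ nodes are ever kept. So each draw gives a new node of this half with conditional probability at least $0.4$. By Chernoff's bound, step $t$ fails with probability $e^{-\Omega(s_td)}$, and these probabilities sum to $o(1)$.

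The children of the last layer have not yet been drawn. They miss $v$ with probability at most $e^{-Md/n}=o(1)$. So with probability $1-o(1)$, each half carries a path from $b$ to $v$ of length at most

$$L=2+\ln n/\ln\delta,\qquad\text{where } d^L=d^2n^{1+o(1)}.$$

The expected number of paths from $b$ to $v$ of length at most $L$ is $O(d^L/n)$. Condition on one being present, and let $P$ be its nodes other than $v$. Reveal the remaining children of $P$, and then those of $N(P)\setminus P$. This takes $O(Ld^2)$ draws, so some draw hits a node already seen with probability $O(L^2d^4/n)$.

If none does, the edges out of $N(P)$ form a tree rooted at $b$, and every proper initial segment of the path is clean. The expected number of paths for which this fails is

$$O(d^LL^2d^4/n^2)=d^6n^{-1+o(1)}=o(1).$$

*Property 2.* An in-degree is binomial with mean $d$. The union bound gives failure probability at most $ne^{-d/8}=o(1)$.

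*Property 3.* A violation produces six edges on five nodes or five edges on four nodes. The expected number of these is $O(d^6/n)=o(1)$.

*Property 4.* A given set violates it with probability at most $2^{zd}(z/(n-1))^{zd/3}\le10^{-zd/3}$. The sum of $n^z10^{-zd/3}$ over $z\ge1$ is $o(1)$.

*Strong connectivity.* Suppose no edge leaves a nonempty proper set $S$. Then $S$ spans $d|S|$ edges, and by property 2 its complement spans at least $d(n-|S|)/2$. By property 4, both sets have more than $n/100$ nodes. Such a set exists with probability at most $2^n(0.99)^{dn/100}=o(1)$. ∎

To prove the theorem, take a graph as in Lemma 4, an admissible network on it, and an equivalent rival in the stated class. Lemma 1 supplies a conjugacy. Let $Z$ be the set of nodes whose singleton is not matched. Property 1 gives $|Z|\le n/100$.

If $p\notin Z$, then $N(p)$ is matched, by Lemma 2 and the degree bound. By property 3, a node with three parents outside $Z$ is itself outside $Z$. By property 2, each node of $Z$ then has at least $d/2-2\ge d/3$ parents in $Z$. Property 4 forces $Z=\emptyset$. ∎

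### A.7 Proof of Theorem 4

**(a)** All balls around excited nodes lie in $\mathcal L$. The distances from a node to two opposite corners have a constant sum. So the smallest balls around these corners that contain $v$ intersect in

$$\{w:\langle\epsilon,w\rangle=\langle\epsilon,v\rangle\},$$

where $\epsilon\in\{\pm1\}^r$ is the direction of the diagonal. Choose $r$ diagonals with independent directions. The corresponding sets intersect in $\{v\}$.

**(b)** Exciting more nodes enlarges $\mathcal L$. By this monotonicity, it suffices to treat $\lambda=n/2^k$ in a compact subset of $(0,\infty)$.

Put $R_v=\{b\in B:v\notin N(b)\}$. With probability $1-o(1)$, no port has $|R_v|\le2$. For $|R|\le2$, let $X_R$ count the hidden nodes with $R_v=R$.

A hidden node has $|R_v|\le2$ with probability $\rho=O(k^22^{-k})$. Le Cam's (1960) inequality bounds the total variation distance between $\mathrm{Bin}(m,\rho)$ and $\mathrm{Poisson}(m\rho)$ by $m\rho^2$. Given their number, the sets $R_v$ of these nodes are independent and uniform. So the $X_R$ are jointly within $o(1)$ of independent Poisson variables with mean $\lambda+o(1)$. In particular, $\Pr(X_\emptyset=0)=e^{-\lambda}+o(1)$.

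*Suppose $X_\emptyset>0$.* Let $w$ be a hidden child of every excited node. The identity relation, together with all pairs $(w,v)$ with $v\notin B$, satisfies both shadowing conditions. Indeed, an excited parent of $v$ is also a parent of $w$, and every other member of $\mathrm{Pa}[v]$ is shadowed by $w$ itself. So the graph is not diverse.

*Suppose $X_\emptyset=0$.* With probability $1-o(1)$, there are $\Omega(k)$ nodes $b$ with $X_{\{b\}}=0$. Among these, $\Omega(k^2)$ pairs have $X_{\{b,b'\}}=1$. For each such pair,

$$\bigcap_{e\in B\setminus\{b,b'\}}N(e)$$

is a single hidden node. So $\Omega(k^2)$ hidden nodes $s$ have $\{s\}\in\mathcal L$.

So far only the edges out of $B$ have been revealed. Fix $v\ne w$. Each such $s\notin\{v,w\}$ independently has $v\in N(s)$ and $w\notin N(s)$ with probability $1/4$, and then $w\notin A_v$. Diversity therefore fails with conditional probability at most $n^2(3/4)^{\Omega(k^2)}=o(1)$. ∎

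## Appendix B: Additional Discussion

**What is borrowed.** The spanning assumption, the use of set operations on supports, and the step from inclusion to equality by counting follow Zheng et al. (2026) and their predecessors. None of their theorems is used. The new steps are the iteration of supports along the dynamics (Lemma 2), the converse (Theorem 1(b)), and the splitting of hidden neighborhoods (Lemma 3). Their static framework also treats complements. Here complements need not be identified, as Example 2 and Theorem 1(b) show.

**Coordinate changes for networks.** Golubitsky and Stewart (2017) study transformations that preserve the form of *every* system on a given graph. Identifiability requires control of transformations that may be tailored to one system and may change its graph.

**The class of rivals.** The necessity in Theorem 2 refers to all admissible rivals. Theorem 3 shows that this qualification matters. Its graphs are never diverse, because each child of $b$ shadows every node other than $b$. Yet the degree bound identifies them.
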